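# The optimal rate and an efficient test for change-point detection in general integer-valued time series models

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study the retrospective detection of a parameter change in a count series of which only the conditional mean is modelled. Diop and Kengne (2020) obtained a Brownian bridge limit for a Poisson quasi-likelihood statistic, assuming a moment of order $p>3$ and Lipschitz coefficients of order $k^{-\gamma}$ with $\gamma>3/2$. We show that, for all $p>1$ and $\gamma>1$, the optimal detection rate over this class of models is $n^{-\min(1/2,\,1-1/p,\,\gamma-1)}$. The lower bound applies to every test whose asymptotic level is correct for each fixed null process. For $p>2$ and $\gamma>3/2$, we construct a statistic with the same weighted Brownian bridge limit as theirs. It also covers series of infinite variance, and its local power is never smaller. When the efficient information is finite, a version of it is asymptotically admissible under a further conditional moment assumption.

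## 1 Introduction

The models of this paper specify the conditional mean of a count series and leave the rest of its law free. Fix a compact set $\Theta\subset\mathbb R^d$ and known measurable functions $f_\theta$, $\theta\in\Theta$.

**Class** $\mathcal{OD}_T(f_\theta)$, for $T\subseteq\mathbb Z$: the $\mathbb N_0$-valued processes $(Y_t)_{t\in\mathbb Z}$ such that, with $\mathcal F_t=\sigma(Y_s,\ s\le t)$,
$$\mathbb E(Y_t\mid\mathcal F_{t-1})=f_\theta(Y_{t-1},Y_{t-2},\dots),\qquad t\in T.\tag{1.1}$$

Diop and Kengne (2020), hereafter DK, test whether $\theta$ is constant over a sample $Y_1,\dots,Y_n$. Let $\widehat\theta(T_{\ell,k})$ be the Poisson quasi-maximum likelihood estimator (PQMLE) of Ahmad and Francq (2016) on $T_{\ell,k}=\{\ell,\dots,k\}$. Let $\widehat\Sigma$ estimate its inverse asymptotic covariance $\Sigma$. For $v_n\to\infty$ with $v_n/n\to0$ and a weight function $q$, their statistic is
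$$\widehat C_n=\max_{v_n\le k\le n-v_n}\frac{k^2(n-k)^2}{n^3q^2(k/n)}\big\|\widehat\Sigma^{1/2}\big(\widehat\theta(T_{1,k})-\widehat\theta(T_{k+1,n})\big)\big\|^2 .\tag{1.2}$$
Their Theorem 3.1 states that, without a change, $\widehat C_n$ converges in law to $\sup_\tau\|W_d(\tau)\|^2/q^2(\tau)$, where $W_d$ is a $d$-dimensional Brownian bridge. It requires more than three moments and a memory exponent $\gamma>3/2$.

Earlier tests, such as those of Franke *et al.* (2012) and Doukhan and Kengne (2015), assume a Poisson conditional law. Diop and Kengne (2021) treat general contrasts, with four moments and $\gamma>3/2$ for count series. The closest later work is that of Francq *et al.* (2025), who build CUSUM tests from weighted quasi-scores and choose the weights from the data. The best weights are the inverse conditional variances (Godambe (1985)). They can be estimated under a correct variance model (Aknouche and Francq (2023), Armillotta and Gorgi (2024)) or for Markov chains (Wefelmeyer (1997)). To our knowledge, this literature does not determine which moment and memory conditions are necessary for detection. Nor does it give an efficient test when the variance is an arbitrary function of the past.

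We obtain the following.

(i) For all $p>1$ and $\gamma>1$, the smallest detectable change is of order
$$\rho_n=n^{-\min(1/2,\;1-1/p,\;\gamma-1)}.$$
Hence the rate $n^{-1/2}$ is available throughout the class if and only if $p\ge2$ and $\gamma\ge3/2$.

(ii) For $p>2$ and $\gamma>3/2$, a new statistic has the null limit of DK, for every continuous weight that they allow. Its local power is at least that of $\widehat C_n$, and its relative efficiency can be arbitrarily large.

Several ideas are borrowed. Rare large values as an obstacle to inference go back to Bahadur and Savage (1956), and the rate $n^{1/p-1}$ is known for estimating a mean (Devroye *et al.* (2016)). Defeating a test at infinitely many sample sizes by one ergodic process follows Ryabko (2010). The statistic in (ii) uses self-weighting (Ling (2007)), online gradient descent (Zinkevich (2003)), and the combination of regret bounds with the ergodic theorem (Györfi and Lugosi (2002)). The admissibility argument is that of Stein (1956); see also Andrews and Ploberger (1995).

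Section 2 gives the assumptions and the estimators. Sections 3 and 4 establish (i) and (ii). Examples and concluding remarks follow in Sections 5 and 6, and the proofs are in Section 7.

## 2 Assumptions and estimators

We use these notations:

- $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\Theta$ its supremum over $\Theta$, and $\|\cdot\|_p$ the $L^p$ norm;
- $\partial$ is differentiation in $\theta$, and $\mathbb E_{t-1}=\mathbb E(\cdot\mid\mathcal F_{t-1})$;
- $\langle x_t\rangle_T=|T|^{-1}\sum_{t\in T}x_t$;
- $\lambda_t(\theta)=f_\theta(Y_{t-1},Y_{t-2},\dots)$ and $\Lambda_t=1+\sum_{k\ge1}k^{-3/2}Y_{t-k}$;
- $\widehat\lambda_t(\theta)$ and $\widehat\Lambda_t$ are the same quantities with $Y_s$ replaced by $0$ for $s\le0$.

**Assumption A**$(\gamma)$: We have $f_\theta\ge\underline c>0$, and $\theta\mapsto f_\theta(y)$ is twice continuously differentiable. For $i=0,1,2$, $\|\partial^if_\theta(0)\|_\Theta<\infty$ and
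$$\|\partial^if_\theta(y)-\partial^if_\theta(y')\|_\Theta\le\sum_{k\ge1}\alpha_k^{(i)}|y_k-y_k'|,\qquad\sum_k\alpha_k^{(i)}<\infty .$$
Moreover, $\alpha_k^{(0)}+\alpha_k^{(1)}=O(k^{-\gamma})$.

For a process with parameter $\theta^*$, put
$$\lambda_t=\lambda_t(\theta^*),\qquad g_t=\partial\lambda_t(\theta^*),\qquad\varepsilon_t=Y_t-\lambda_t,\qquad\sigma_t^2=\mathbb E_{t-1}\varepsilon_t^2\le\infty.$$
A stationary ergodic $Y\in\mathcal{OD}_{\mathbb Z}(f_{\theta^*})$ with finite mean, or its law $P$, is called *regular* if:

(**R1**) $\theta^*$ is interior to $\Theta$, and $\lambda_0(\theta)=\lambda_0$ a.s. only for $\theta=\theta^*$;

(**R2**) $P(c'g_0\ne0,\ \sigma_0>0)>0$ for every $c\ne0$.

In Section 4 we choose a constant $\eta\ge0$, set $w_t=\sigma_t^2+\eta\lambda_t$, and also assume:

(**M**) $\mathbb E[Y_0^p\Lambda_0^{-\kappa}]<\infty$ for some $p>2$ and $\kappa\ge0$, which need not be known;

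(**F**$_\eta$) $w_0>0$ a.s. and $\mathbb E[\|g_0\|^2/w_0]<\infty$.

The following matrices are then positive definite:
$$A=\mathbb E[g_0g_0'/w_0],\qquad B=\mathbb E[\sigma_0^2g_0g_0'/w_0^2],\qquad\Sigma_\eta=AB^{-1}A.$$
For $\eta=0$ we get the efficient information $\Sigma_0=\mathbb E[g_0g_0'/\sigma_0^2]$. The matrix of DK is $\Sigma=JI^{-1}J$, where $J=\mathbb E[g_0g_0'/\lambda_0]$ and $I=\mathbb E[\sigma_0^2g_0g_0'/\lambda_0^2]$.

**Remark 2.1** The hypotheses of Theorem 3.1 of DK give A$(\gamma)$ with $\gamma>3/2$, (R1), (M), and (F$_\eta$) for every $\eta>0$. Condition (R2) is the invertibility of $I$, which they use. Condition (F$_0$) holds too if, for example, $\sigma_t^2\ge c\lambda_t$ for some unknown $c>0$.

We now define the estimator used in Section 4. The pilot estimator is a measurable minimizer
$$\bar\theta(T)=\operatorname*{argmin}_{\theta\in\Theta}\sum_{t\in T}e^{-\widehat\Lambda_t}\big(Y_t-\widehat\lambda_t(\theta)\big)^2 .$$
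Let $\bar\lambda_t$ and $\bar g_t$ be the values of $\widehat\lambda_t$ and $\partial\widehat\lambda_t$ at $\bar\theta(T_{1,t-1})$, or at a fixed point of $\Theta$ if $t=1$. Put
$$K=\lceil\sqrt{\log v_n}\,\rceil,\qquad L=v_n^{1/8},\qquad\beta=v_n^{-1/2},$$
$$e_t=(Y_t-\bar\lambda_t)^2\wedge L,\qquad U_t=K^{-1}+e_t+\eta\bar\lambda_t .$$
The *cell* of time $t$ is $c_t=(\lceil\widehat\Lambda_t\rceil,Y_{t-1}\wedge K,\dots,Y_{t-K}\wedge K)$, with unobserved values set to $0$. Each cell $c$ stores a vector $z(c)\in\mathbb R^d$, initially zero. Run through $t=1,\dots,n$. If $\widehat\Lambda_t>K$, set $Z_t=0$. Otherwise call $t$ *active*, set $Z_t=z(c_t)$, and then update
$$z(c_t)\leftarrow z(c_t)+\beta(\bar g_t-U_tZ_t).\tag{2.1}$$
Thus $Z_t$ is $\mathcal F_{t-1}$-measurable. With $\widetilde A(T)=\langle Z_t\,\partial\widehat\lambda_t(\bar\theta(T))'\rangle_T$, define
$$\widetilde\theta(T)=\bar\theta(T)+\widetilde A(T)^{-1}\big\langle Z_t\{Y_t-\widehat\lambda_t(\bar\theta(T))\}\big\rangle_T .\tag{2.2}$$
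The second term is dropped if it is undefined or if its norm exceeds $|T|^{-1/4}$. Finally, let
$$\widetilde\Sigma=\widetilde A(T)'\langle Z_tZ_t'e_t\rangle_T^{-1}\widetilde A(T)\quad\text{with }T=T_{1,v_n},$$
and $\widetilde\Sigma=0$ if the inverse does not exist.

## 3 The optimal rate for retrospective change-point detection

Fix $p>1$ and $\gamma>1$. Let $P$ be a regular law with parameter $\theta^*$. Consider change times with $t^*/n\to\tau^*\in(0,1)$, and write $T^1=T_{1,t^*}$ and $T^2=T_{t^*+1,n}$.

A sequence of samples is a *change of size $\delta_n$ near $P$* if, for $j=1,2$:

- on $T^j$ the sample coincides with a process $Y^{(n,j)}\in\mathcal{OD}_{T^j}(f_{\theta_{n,j}})$, where $\sup_{n,t}\|Y_t^{(n,j)}\|_p<\infty$;
- $\theta_{n,j}\to\theta^*$ and $\|\theta_{n,1}-\theta_{n,2}\|\ge\delta_n$;
- the frequency in $T^j$ of each finite word over $\mathbb N_0$ tends in probability to its probability under $P$.

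Enumerate the finite words. Let $\chi_{i,t}$ be the indicator that $(Y_{t-1},\dots,Y_1)$ begins with the $i$-th word, and consider
$$R_n=\inf_{\theta\in\Theta}\ \sum_{i=1}^n2^{-i}\max_{k\le n}\Big|\frac1n\sum_{t=1}^k\chi_{i,t}\big(Y_t-\widehat\lambda_t(\theta)\big)\Big| .$$

**Theorem 3.1** *Assume* A$(\gamma)$ *and $\delta_n/\rho_n\to\infty$. Reject when $R_n>(\delta_n\rho_n)^{1/2}$.*

(i) *The rejection probability tends to $0$, uniformly over $\theta^*\in\Theta$ and over all $Y\in\mathcal{OD}_{\mathbb Z}(f_{\theta^*})$ with a given bound on $\sup_t\|Y_t\|_p$.*

(ii) *It tends to $1$ under every change of size $\delta_n$ near a regular law.*

The next theorem shows that this rate cannot be improved, even by tests that are only valid for each fixed null law, as in DK.

**Theorem 3.2** *Let $\delta_n>0$ and $\delta_n/\rho_n\to0$. There is a family $(f_\theta)$ with $d=1$, satisfying* A$(\gamma)$ *and $\sum_k\alpha_k^{(0)}<1$, with the following property.*

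*Let $\varphi_n$ be tests such that $\limsup_n\mathbb E_P\varphi_n\le\alpha$ for each regular $P$ with a finite $p$-th moment, and let $\alpha'>\alpha$. Then there is a change of size $\delta_n$ near a regular law under which $\liminf_n\mathbb E\varphi_n\le\alpha'$. Its two regimes are stationary, ergodic and bounded uniformly in $n$.*

Thus a test that is valid for some $p<2$ is slow even on bounded data. Also, no choice of statistic keeps the rate $n^{-1/2}$ for all models once $\gamma<3/2$.

## 4 Efficient change-point detection at the parametric rate

Let $q:(0,1)\to(0,\infty)$ be continuous, non-decreasing near $0$ and non-increasing near $1$. As in DK and Csörgő *et al.* (1986), assume that for some $c>0$,
$$\int_0^1\frac1{t(1-t)}\exp\Big(-\frac{cq^2(t)}{t(1-t)}\Big)dt<\infty .\tag{4.1}$$
DK do not state continuity, but some such condition is needed because (1.2) uses $q$ only at rational points.

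Define $\widetilde C_n$ by (1.2), with $(\widetilde\theta,\widetilde\Sigma)$ in place of $(\widehat\theta,\widehat\Sigma)$. In this section A$(\gamma)$ holds with $\gamma>3/2$.

**Theorem 4.1** *If $Y$ has a regular law $P$ satisfying* (M) *and* (F$_\eta$)*, then*
$$\widetilde C_n\xrightarrow{\ \mathcal D\ }\sup_{0<\tau<1}\frac{\|W_d(\tau)\|^2}{q^2(\tau)} .$$

Let $c_\alpha$ be a continuity point of this law with upper tail probability $\alpha\in(0,1)$. The test is $\widetilde\varphi_n=\mathbf 1\{\widetilde C_n>c_\alpha\}$.

**Theorem 4.2** *Let $t^*=[n\tau^*]$ with $0<\tau^*<1$. Suppose that the observations on $T^1$ and $T^2$ come from two fixed processes as in Theorem 4.1, with different parameters. Then $\widetilde C_n\to\infty$ in probability.*

To compare tests, fix $P$ as in Theorem 4.1, $t^*=[n\tau^*]$ and $h_1,h_2\in\mathbb R^d$. A *contiguous change* is a sequence of laws $Q_n$ on $\mathcal F_n$ under which $Y\in\mathcal{OD}_{T^j}(f_{\theta^*+h_j/\sqrt n})$ for $j=1,2$, and whose likelihood ratios satisfy
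$$\log\frac{dQ_n}{dP}=\sum_{j=1}^2\sum_{t\in T^j}\Big(\frac{s_t^{(j)}}{\sqrt n}-\frac{\|s_0^{(j)}\|_2^2}{2n}\Big)+o_P(1).\tag{4.2}$$
Here $s_t^{(j)}$ is a fixed square integrable function of $(Y_t,Y_{t-1},\dots)$ with
$$\mathbb E_{t-1}s_t^{(j)}=0,\qquad\mathbb E_{t-1}[s_t^{(j)}\varepsilon_t]=h_j'g_t.$$
The second identity is the differentiated form of (1.1). The change is *least favourable* if $s_t^{(j)}=h_j'g_t\varepsilon_t/\sigma_t^2$.

Put $h=h_1-h_2$ and $\psi(\tau)=\tau\wedge\tau^*-\tau\tau^*$. For $x\ge0$ and any unit vector $u$, let
$$\pi(x)=\mathbb P\Big(\sup_\tau\|W_d(\tau)+\sqrt x\,\psi(\tau)u\|^2/q^2(\tau)>c_\alpha\Big).$$

**Theorem 4.3** (i) *Under every contiguous change, the power of $\widetilde\varphi_n$ tends to $\pi(h'\Sigma_\eta h)$. The function $\pi$ is strictly increasing.*

(ii) *Assume also the hypotheses of Theorem 3.1 of DK, with $\widehat\Sigma$ consistent for $\Sigma$. Then the power of their test tends to $\pi(h'\Sigma h)$, and $\Sigma_\eta-\Sigma$ is positive semi-definite. This difference is non-zero unless $\sigma_0^2/\lambda_0$ takes a.s. at most $d$ values on $\{g_0\ne0\}$.*

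For the last result, let $\mu_t=\mathbb E_{t-1}|\varepsilon_t/\sigma_t|^3$, and let $\dot\lambda_t$ be the supremum of $\|\partial\lambda_t(\theta)\|$ over some ball centred at $\theta^*$.

**Theorem 4.4** *Let $\eta=0$, let $P$ be as in Theorem 4.1, and assume $\mathbb E[\dot\lambda_0^2\mu_0^2/\sigma_0^2]<\infty$. Then least favourable changes exist for all $h_1,h_2,\tau^*$. Suppose that tests $\varphi_n$ satisfy $\limsup_n\mathbb E_P\varphi_n\le\alpha$ and*
$$\liminf_n\ \mathbb E_{Q_n}(\varphi_n-\widetilde\varphi_n)\ge0$$
*for every least favourable change. Then $\varphi_n-\widetilde\varphi_n\to0$ in $P$-probability.*

The two tests then have the same limiting power under every contiguous change. The competitor $\varphi_n$ may even depend on $P$.

## 5 Some examples

### 5.1 Negative binomial INARCH model

Let $Y_t$ be conditionally negative binomial with shape $r$ and mean $\lambda_t=a_0+aY_{t-1}$, where $a_0>0$ and $0<a<1$. A stationary ergodic solution with finite mean exists (Aknouche and Francq (2021)). Here $g_t=(1,Y_{t-1})'$ and $\sigma_t^2=\lambda_t+\lambda_t^2/r$. The variables $\|g_t\|/\sigma_t$, $\mu_t$ and $\Lambda_t^{-3}\mathbb E_{t-1}Y_t^3$ are bounded. So our results on $\widetilde C_n$ apply with $\eta=0$ for every $a\in(0,1)$.

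A finite third moment requires $a^3(1+1/r)(1+2/r)<1$, and the variance is infinite when $a^2(1+1/r)\ge1$. For $r=1$, the theorem of DK therefore needs $a<6^{-1/3}\approx0.55$. Where it applies, their test is strictly dominated, since $\sigma_t^2/\lambda_t$ takes infinitely many values.

### 5.2 An unbounded gain

Take $f_\theta\equiv\theta$ and an integer $\theta^*=N\ge2$. With i.i.d. symmetric signs $\epsilon_t$, let $Y_t=N+\epsilon_t$ if $\epsilon_{t-1}=-1$, and $Y_t=N+N\epsilon_t$ otherwise. This process is bounded, and
$$\Sigma_0/\Sigma=\mathbb E\sigma_0^2\;\mathbb E\sigma_0^{-2}=\frac{(1+N^2)^2}{4N^2}.$$
For $h=\sqrt N$ and large $N$, the limiting power of $\widehat C_n$ is close to $\alpha$. That of $\widetilde C_n$, with $\eta=0$, is close to $1$.

## 6 Concluding remarks

Detection in the class (1.1) is limited by sampling noise, by large values too rare to appear in the sample, and by the unobserved past. These produce the three exponents in $\rho_n$. When the first dominates, the efficient information can be used without a variance model or a mixing condition.

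The lower bound is a worst case over $f_\theta$, so particular models may allow faster detection. We obtain no limit law on the boundaries $p=2$ and $\gamma=3/2$. The results of Section 4 are asymptotic for each fixed law, and we have not studied finite-sample tuning. Sequential detection is not treated.

## 7 Proofs of the main results

The letters $C,c$ denote positive constants. We write w.h.p. for "with probability tending to one".

### 7.1 Results on the detection rate

#### 7.1.1 Proof of Theorem 3.1

(i) The inequalities of Doob and of von Bahr and Esseen give, uniformly in $i$,
$$\mathbb E\max_{k\le n}\Big|\sum_{t\le k}\chi_{i,t}\varepsilon_t\Big|\le Cn^{1/(p\wedge2)} .$$
Also $\mathbb E|\lambda_t-\widehat\lambda_t(\theta^*)|\le Ct^{1-\gamma}$. Taking $\theta=\theta^*$ yields $\mathbb ER_n\le C\rho_n$, and Markov's inequality concludes.

(ii) Apply the same bounds to each regime. On $T^2$ the approximation error has mean at most $C(t-t^*)^{1-\gamma}$, and a fixed word overlaps $T^1$ for boundedly many $t$. Hence, for each fixed $i$,
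$$\big\langle\chi_{i,t}\{Y_t-\widehat\lambda_t(\theta_{n,j})\}\big\rangle_{T^j}=O_P(\rho_n).\tag{7.1}$$

Let $\chi_i$ indicate that $(Y_{-1},Y_{-2},\dots)$ begins with the $i$-th word, and set $\Psi(\theta)=(\mathbb E_P[\chi_i\lambda_0(\theta)])_{i\le i_0}$. The words generate $\mathcal F_{-1}$. So by (R2), $\partial\Psi(\theta^*)$ has rank $d$ for large $i_0$. By (R1) and compactness, we can enlarge $i_0$ so that $\Psi(\theta)\ne\Psi(\theta^*)$ for all $\theta\ne\theta^*$.

The maps $\Psi_{n,j}(\theta)=(\langle\chi_{i,t}\widehat\lambda_t(\theta)\rangle_{T^j})_{i\le i_0}$ and their first derivatives converge to those of $\Psi$, uniformly on $\Theta$ and in probability. To see this, replace the past by $(Y_{t-k}\wedge r)_{k\le r}$ followed by zeros. The uniform error has mean at most $C(r^{1-p}+r^{1-\gamma})$. For fixed $r$, the truncated averages converge because the word frequencies do.

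Use the mean value theorem in a small ball around $\theta^*$, and uniform convergence outside it. This gives, w.h.p.,
$$\|\Psi_{n,j}(\theta)-\Psi_{n,j}(\theta_{n,j})\|\ge c\|\theta-\theta_{n,j}\|\quad\text{for all }\theta\in\Theta,\ j=1,2.$$
Every $\theta$ is at distance at least $\delta_n/2$ from one of the $\theta_{n,j}$, and a sum over $T^j$ is a difference of two partial sums. With (7.1) we get $R_n\ge c\delta_n-O_P(\rho_n)$. ∎

#### 7.1.2 Proof of Theorem 3.2

If $\rho_n=n^{-1/2}$, take $f_\theta\equiv\theta$ and independent variables in $\{0,2\}$ whose mean changes from $1$ to $1-\delta_n$. The squared Hellinger distance to the null sample is $O(n\delta_n^2)\to0$, which proves the claim. The other two cases share one scheme.

**Step 1: the scheme.** For $n$ in an infinite set $\mathcal N$ we use distinct primes $\Pi_n$ with $\Pi_n/n\to\infty$. The *clock* of level $n$ is $\nu_t=(\nu_0+t)\bmod\Pi_n$, with $\nu_0$ uniform. Let $S_t=1$ if $\lfloor\nu_t/n\rfloor$ is odd, and $S_t=0$ otherwise. W.h.p., $2n\le\nu_1<\dots<\nu_n$ and $S_1,\dots,S_n$ switches exactly once. The switching time divided by $n$ is asymptotically uniform on $(0,1)$.

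Steps 2 and 3 each give a model with $g_t\equiv1$, a regular starting process, and an operation. The operation takes a process $Y$ already constructed and a large $n$. It returns a process $Y'$ and, for $n\in\mathcal N$, a process $Y^+$, such that:

(a) $Y$ and $Y^+$ are bounded and have parameter $\theta^*$. The process $Y'$ is bounded uniformly in $n$ and has a parameter at distance $\delta_n$ from $\theta^*$. The pair $(Y,Y')$ is independent of the clock of level $n$.

(b) $\|Y_0'-Y_0\|_p\to0$ and $\|Y_0^+-Y_0\|_p\to0$.

(c) W.h.p., $Y_t^+=(1-S_t)Y_t+S_tY_t'$ for all $1\le t\le n$.

All these processes are stationary functions of independent clocks and i.i.d. sequences. Clocks with distinct prime periods are jointly ergodic, and so is their product with i.i.d. sequences. Hence the processes, and their limits, are ergodic.

Suppose the conclusion fails for some $\alpha'>\alpha$, and let $Y$ be regular. By (a) and (b), a stretch of $Y$ followed by a stretch of $Y'$, or the reverse, is a change of size $\delta_n$ near the law of $Y$. Fix $\epsilon>0$ and consider the smallest power over both orders and all $t^*\in[\epsilon n,(1-\epsilon)n]$. Passing to subsequences on which $t^*/n$ converges shows that its lower limit is at least $\alpha'$. Conditioning on the clock, using (c) and letting $\epsilon\to0$, we obtain
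$$\liminf_{n\in\mathcal N}\ \mathbb E\varphi_n(Y^+)\ge\alpha'.$$

We may therefore iterate $Y\mapsto Y^+$ at levels $1=n_0<n_1<\cdots$, obtaining processes $Y^{[j]}$ with
$$\mathbb E\varphi_{n_j}(Y^{[j]})\ge\alpha'-1/j,\qquad\|Y_0^{[j]}-Y_0^{[j-1]}\|_p\le\epsilon_02^{-j}/n_{j-1}.$$
They converge in $L^p$ to a process $Y^{[\infty]}$. Equation (1.1), tested against word indicators, passes to the limit by the Lipschitz condition.

In these models (R1) is automatic, and (R2) means $\mathbb E|\varepsilon_0|>0$. This expectation moves by at most $2\epsilon_0$ in total. So for small $\epsilon_0$, all the $Y^{[j]}$ and $Y^{[\infty]}$ are regular.

Since the processes are integer-valued, $Y^{[\infty]}$ and $Y^{[j]}$ differ on $T_{1,n_j}$ with probability at most $\epsilon_02^{-j}$. Thus $\limsup_n\mathbb E\varphi_n(Y^{[\infty]})\ge\alpha'$, which contradicts the level.

**Step 2: the case $\rho_n=n^{1/p-1}$.** Take $f_\theta\equiv\theta$, $\Theta=[1/2,3/2]$ and $\theta^*=1$. Start from i.i.d. uniform variables on $\{0,2\}$. Let $N=\lceil n^{1/p}\rceil$. With new independent Bernoulli sequences $b_t$ and $b_t'$, of means $1-\delta_n$ and $\delta_n/N$, put
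$$Y_t'=b_tY_t,\qquad Y_t^+=(1-S_t)Y_t+S_t(Y_t'+Nb_t').$$
Given the clock and the past of $(Y,b,b')$, the conditional means are $1-\delta_n$ and $1$. This gives (a). Property (b) follows from $\mathbb E(Nb_0')^p=\delta_nN^{p-1}\to0$, and (c) from $n\delta_n/N\to0$.

**Step 3: the case $\rho_n=n^{1-\gamma}$.** We build a conditional mean that reacts to a marker hidden in the unobserved past.

Since $\delta_n=o(n^{1-\gamma})$, we can choose integers $m_n\to\infty$ and primes $\Pi_n$ with
$$m_n/n\to0,\qquad\Pi_n/n\to\infty,\qquad\delta_n\Pi_n^\gamma/m_n\to0 .$$
For large $m=m_n$ there is a binary word $(u_0,\dots,u_{m-1})$, extended by zeros on both sides, such that
$$\#\{0\le i<m:\ u_i\ne u_{i+l}\}\ge m/4\quad\text{for every }l\ne0 .\tag{7.2}$$
Indeed, for a uniformly random word each count is binomial $(m,1/2)$, and $2me^{-m/8}<1$. Call this word the *marker* of level $n$. By (7.2) with $l=m$, it has at least $m/4$ ones.

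Choose $\mathcal N$ so sparse that $\Pi_{n'}\le m_n\le n<\Pi_n/2$ whenever $n'<n$ are in $\mathcal N$, and
$$\sum_{n\in\mathcal N}\delta_n\le1,\qquad\sum_{n\in\mathcal N}\frac{m_n}{\Pi_n}\le\frac1{20},\qquad c_0:=\sum_{n\in\mathcal N}\frac{10\delta_n\Pi_n^\gamma}{m_n}<\Big(\sum_kk^{-\gamma}\Big)^{-1}.$$
For a binary sequence $x$, let $H_{n,s}(x)$ be the Hamming distance between $(x_s,x_{s-1},\dots,x_{s-m_n+1})$ and the marker of level $n$. Define
$$F_n(x)=\delta_n\max_{0\le s<\Pi_n,\ \lfloor s/n\rfloor\text{ odd}}\Big(1-\frac{10H_{n,s}(x)}{m_n}\Big)_+,\qquad F=\sum_{n\in\mathcal N}F_n .$$
Let $f_\theta(y)=\theta+F(y\bmod2)$, with $\Theta=[3/2,5/2]$ and $\theta^*=2$. The function $F_n$ depends only on the lags $k<\Pi_n$, with Lipschitz constant $10\delta_n/m_n$ in each. So A$(\gamma)$ holds with $\alpha_k^{(0)}=c_0k^{-\gamma}$, and these coefficients sum to less than one.

Given a stationary binary process $X$ and independent i.i.d. uniform variables $V_t$ on $[0,1]$, put
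$$Y_t(X,\theta)=X_t+4\cdot\mathbf 1\big\{4V_t\le\theta+F(X_{t-1},X_{t-2},\dots)-X_t\big\}.$$
Its parity is $X_t$, and its mean given $X$ and the past of $V$ is $\theta+F(X_{t-1},\dots)$. Hence it belongs to $\mathcal{OD}_{\mathbb Z}(f_\theta)$.

Start from $X\equiv0$. Given $X$ built from levels below $n$, obtain $X^+$ by overwriting $X_t$ with $u_{\nu_t}$ whenever $\nu_t<m_n$. Set
$$Y=Y(X,2),\qquad Y'=Y(X,2+\delta_n),\qquad Y^+=Y(X^+,2).$$
We claim that, whenever $\nu_t\ge2n$,
$$F(X_{t-1}^+,\dots)=F(X_{t-1},\dots)+\delta_nS_t .\tag{7.3}$$
In any window of length $m_n$, the markers of lower levels contribute at most $\sum_{n'<n}m_{n'}(m_n/\Pi_{n'}+1)\le m_n/10$ ones. There are now three kinds of terms.

- For $n'<n$, $F_{n'}$ reads at most $n$ lags, and $X^+=X$ on these lags.
- The function $F_{n'}$ vanishes on $X$ for $n'\ge n$, and on $X^+$ for $n'>n$. Indeed, every window has too few ones to be within $m_{n'}/10$ of the marker.
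- For $F_n$ on $X^+$, the window with $s=\nu_t$ equals the marker. Any other window is within $m_n/10$ of a non-trivial shift of the zero-extended marker. By (7.2), its distance to the marker exceeds $m_n/10$. So $F_n=\delta_nS_t$.

This proves (7.3), and (c) follows. Moreover, $\mathbb P(Y_0'\ne Y_0)\le\delta_n$ and $\mathbb P(Y_0^+\ne Y_0)\le\delta_n+2n/\Pi_n$. All values are at most $5$, so (a) and (b) hold. ∎

### 7.2 Results at the parametric rate

We work under the assumptions of Theorem 4.1. The letter $\Xi$ denotes a.s. finite random variables that depend neither on $n$ nor on $t$. Fix $\varrho$ with $1/2<\varrho<\min(2/3,\gamma-1)$.

The variable $G_t=1+\sum_k(\alpha_k^{(0)}+\alpha_k^{(1)}+\alpha_k^{(2)})Y_{t-k}$ is integrable. With or without hats,
$$\|\widehat\lambda_t\|_\Theta+\|\partial\widehat\lambda_t\|_\Theta\le C\widehat\Lambda_t,\qquad\|\partial^i\widehat\lambda_t\|_\Theta\le CG_t\quad(i\le2).$$
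The inequality $(t+j)^{-\gamma}\le t^{-\varrho}(1+j)^{\varrho-\gamma}$, and its analogue for the exponent $3/2$, give
$$\sum_{i=0}^1\|\partial^i\lambda_t(\cdot)-\partial^i\widehat\lambda_t(\cdot)\|_\Theta\le\Xi t^{-\varrho},\qquad0\le\Lambda_t-\widehat\Lambda_t\le\Xi t^{-1/3}.\tag{7.4}$$

Let $\mathcal T_n$ be the set of segments of $T_{1,n}$ that contain $1$ or $n$ and have length at least $v_n$. Put $\mathsf M_n(x_t)=\max_{T\in\mathcal T_n}\|\langle x_t\rangle_T\|$, and call $(x_t)$ *negligible* if $\mathsf M_n(x_t)=o_P(1)$. Order symbols involving $T$ are uniform over $\mathcal T_n$.

**Lemma 7.1**

(a) *A fixed centred, integrable, stationary ergodic sequence is negligible. This includes sequences of continuous functions on a compact set, with the supremum norm.*

(b) *If $x_t\ge0$ is stationary, then $P(\mathsf M_n(x_t)>a)\le2\mathbb Ex_0/a$.*

(c) *If $x_t\ge0$ is stationary and integrable and $0<a<1$, then $\langle t^{-a}x_t\rangle_T=O_P(|T|^{-a})$. For $T=T_{1,k}$, the bound $\Xi k^{-a}$ holds.*

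(d) *Martingale differences bounded by $v_n^{1/4}$ are negligible.*

**Proof.** Parts (a) and (b) are the ergodic theorem and the maximal ergodic inequality, applied in both time directions. For (c) with $T=T_{1,k}$, sum by parts. A segment ending at $n$ either has $|T|\ge n/2$ and is compared with $T_{1,n}$, or has $t\ge|T|$ throughout. Part (d) follows from Azuma's inequality and a union bound over the lengths. □

Write $q_0(t)=q(t)$ and $q_1(t)=q(1-t)$. For small $t$, monotonicity gives
$$(\log2)\,e^{-4cq_j^2(t)/t}\le\int_{t/2}^ts^{-1}e^{-2cq_j^2(s)/s}ds.$$
By (4.1), it follows that $q_j^2(t)/t\to\infty$ as $t\to0$ and that $\sum_i\exp(-4c2^iq_j^2(2^{-i}))<\infty$.

Let $\underline q(t)=\inf_{t\le s\le1-t}q(s)$ for $t\le1/2$, and $\underline q(t)=q(1/2)$ otherwise. This function is positive and non-decreasing, and it has the same two properties. Put $b_n(j)=\sqrt n\,\underline q(j/n)$, so that $b_n(j)\ge c\sqrt j$ for $j\le n$.

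**Lemma 7.2** *There is a function $\omega$, depending only on $q$ and vanishing at infinity, with the following property. For real martingale differences $x_t$, and for $b=b_n$ or $b(j)=j^{2/3}$,*
$$P\Big(\max_{T\in\mathcal T_n}\frac{|\sum_Tx_t|}{b(|T|)}>a,\quad\mathsf M_n(x_t^2+\mathbb E_{t-1}x_t^2)\le\delta\Big)\le\omega(a^2/\delta).$$

**Proof.** As in Bercu and Touati (2008), the inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that
$$\exp\sum_t\big\{sx_t-\tfrac12s^2(x_t^2+\mathbb E_{t-1}x_t^2)\big\}$$
is a supermartingale. So the probability that a partial sum exceeds $y$ in absolute value, while the sum of the quadratic terms is at most $V$, is at most $2e^{-y^2/(2V)}$.

Consider the segments at one end with $n2^{-i}\le|T|\le n2^{1-i}$. Each of their sums is a difference of two forward partial sums over the longest one. Their contribution to the probability is therefore at most
$$2\exp\Big(-\frac{a^2b^2(n2^{-i})}{16\,\delta\,n2^{-i}}\Big).$$
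Sum over both ends and over $i\ge1$ with $2^{i-1}\le n$. For either choice of $b$, the total tends to $0$ as $a^2/\delta\to\infty$, uniformly in $n$. □

**Lemma 7.3** *Let $a_t$ be a fixed function of $(Y_{t-1},Y_{t-2},\dots)$ with $\mathbb E[a_0g_0']=I_d$ and $\mathbb E[\sigma_0^2a_0a_0']=\Omega^{-1}$ positive definite. Suppose that $\check\Omega\to\Omega$ in probability and*
$$|T|\big(\check\theta(T)-\theta^*\big)=\sum_{t\in T}a_t\varepsilon_t+o_P\big(b_n(|T|)\big).\tag{7.5}$$
*Under a contiguous change, the statistic (1.2) built from $(\check\theta,\check\Omega)$ converges in law to*
$$\sup_\tau\|W_d(\tau)+\psi(\tau)\Omega^{1/2}h\|^2/q^2(\tau).$$
*This includes the law $P$ itself, with $h=0$.*

**Proof.** *Reduction.* Put $\xi_t=\Omega^{1/2}a_t\varepsilon_t$, and let $X_n$ interpolate
$$X_n(k/n)=n^{-1/2}\Big(\sum_{t\le k}\xi_t-\frac kn\sum_{t\le n}\xi_t\Big).$$
For $T=T_{1,k}$ and for $T=T_{k+1,n}$ we have $k(n-k)/(n^{3/2}q(k/n))\le C|T|/b_n(|T|)$. For the longer segment this uses $\underline q(t)\ge c\sqrt t$. By (7.5) and Lemma 7.2, the square root of the statistic equals
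$$\max_k\|X_n(k/n)\|/q(k/n)+o_P(1),$$
and this maximum is tight.

By (4.2), $Q_n$ is contiguous to $P$. Since $\mathbb E[\xi_0s_0^{(j)}]=\Omega^{1/2}h_j$, the martingale functional central limit theorem and Le Cam's third lemma give $X_n\Rightarrow W_d+\psi\,\Omega^{1/2}h$ under $Q_n$. This proves convergence of the maxima over $[\epsilon,1-\epsilon]$.

It remains to control the two ends, which need not be negligible. Let $\mathsf B$ be a real Brownian motion, and let $\ell$ be the larger of the two a.s. constants $\limsup_{t\downarrow0}\mathsf B(t)/q_j(t)$. Since $t/q_j(t)\to0$, the square root of the claimed limit is at least $\ell$ a.s. In particular $\ell<\infty$, by tightness. It therefore suffices to show, for each $x>\ell$ and each end $j$, that
$$\lim_{\epsilon\to0}\limsup_nP\Big(\max_{|T|\le\epsilon n}\frac{\|\sum_T\xi_t\|}{\sqrt n\,q_j(|T|/n)}>x\Big)=0,\tag{7.6}$$
where $T$ runs over the members of $\mathcal T_n$ at that end. Contiguity transfers (7.6) to $Q_n$.

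*A convergent series.* For $y>\ell$ and every geometric sequence $t_i\downarrow0$,
$$\sum_i\exp\big(-y^2q_j^2(t_i)/(2t_i)\big)<\infty .\tag{7.7}$$
Fix $y'\in(\ell,y)$. By splitting the indices into residue classes, we may assume that the ratio $r$ of the sequence satisfies $y'<y\sqrt{1-r}$. If the series diverged, the independent events $\{\mathsf B(t_i)-\mathsf B(t_{i+1})>y'q_j(t_i)\}$ would have probabilities with infinite sum. They would then occur infinitely often.

The event that $i$ is the first such index beyond a given $i_0$ is independent of $\mathsf B(t_{i+1})$, which is non-negative with probability $1/2$. Hence $\mathsf B(t_i)>y'q_j(t_i)$ infinitely often with probability at least $1/2$. This contradicts $y'>\ell$.

*Proof of (7.6).* At the cost of decreasing $x$ slightly, a finite net of the unit sphere reduces the problem to real $\xi_t$ with variance at most one. We may also assume $|\xi_t|\le M$. Indeed, truncate and centre conditionally, and control the remainder by Lemmas 7.1(b) and 7.2.

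Fix a small $\delta>0$ and let $t_i=(1-\delta)^i$. By Lemma 7.1(a), w.h.p. $\mathsf M_n(\mathbb E_{t-1}\xi_t^2-\mathbb E\xi_0^2)\le\delta$. Among the segments with $nt_{i+1}<|T|\le nt_i$, let $T_+$ be the longest and $T_-$ the shortest. Then $|\sum_T\xi_t|$ is at most $|\sum_{T_+}\xi_t|$ plus twice the largest absolute forward partial sum over $T_+\setminus T_-$. The conditional variances of these two martingales are at most $V=\varsigma nt_i$, with $\varsigma=1+\delta$ and $\varsigma=3\delta$ respectively.

Put $y=x/(\sqrt{1+\delta}+2\sqrt{3\delta})$. On the event in (7.6), for some $i$, one of these martingales exceeds $a=y\sqrt{\varsigma n}\,q_j(t_{i+1})$. The inequality of Freedman (1975) bounds the probability of this by
$$2\exp\Big(-\frac{a^2}{2V+2Ma/3}\Big)\le2\exp\Big(-\frac{1-\delta}{1+\delta}\,\frac{y^2q_j^2(t_{i+1})}{2t_{i+1}}\Big)+2e^{-cnt_i}.$$
The two terms correspond to $Ma/3\le\delta V$ and $Ma/3>\delta V$, and $c$ depends only on $M$ and $\delta$. For small $\delta$, (7.7) shows that the first terms, summed over $t_{i+1}<\epsilon$, tend to $0$ with $\epsilon$. The second terms, summed over $nt_i\ge v_n$, tend to $0$ with $n$. □

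**Lemma 7.4** *We have $\bar\theta(T)-\theta^*=O_P(|T|^{-1/3})$ and $\|\bar\theta(T_{1,t})-\theta^*\|\le\Xi t^{-1/3}$. Under the hypotheses of DK, the PQMLE satisfies (7.5) with $a_t=J^{-1}g_t/\lambda_t$.*

**Proof.** Let $m_t(\theta)=e^{-\Lambda_t}(Y_t-\lambda_t(\theta))^2$, and let $\widehat m_t$ be its observed version. By (M) and $\mathbb E_{t-1}Y_t\le C\Lambda_t$, the variables $\|\partial^im_t\|_\Theta$, $i\le2$, are integrable. The $\partial m_t(\theta^*)$ are square integrable martingale differences. By regularity, $\mathbb Em_0$ has its unique minimum at $\theta^*$, with a positive definite Hessian $H$. By (7.4),
$$\|\widehat m_t-m_t\|_\Theta+\|\partial\widehat m_t-\partial m_t\|_\Theta\le\Xi t^{-a}x_t,$$
where $a=1/3$ and $x_t=e^{-\Lambda_t}(Y_t+\Lambda_t)^2$ is integrable.

Lemma 7.1(a) and (c) give consistency, uniformly over $\mathcal T_n$. Expanding the first-order condition then gives
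$$(H+o_P(1))\big(\bar\theta(T)-\theta^*\big)=-\langle\partial m_t(\theta^*)\rangle_T+O_P(|T|^{-a}).$$
Lemma 7.2 with $b(j)=j^{2/3}$ yields the first claim. For $T_{1,t}$ the same steps hold almost surely, and $t^{-2/3}\sum_{s\le t}\partial m_s(\theta^*)\to0$ a.s. by the martingale strong law.

For the PQMLE, take $m_t(\theta)=\lambda_t(\theta)-Y_t\log\lambda_t(\theta)$, $a=\varrho$, $x_t=(1+Y_t)\Lambda_t$ and $H=J$. Integrability of the Hessian near $\theta^*$ is assumption (A5) of DK. Since $\varrho>1/2$, the same expansion and Lemma 7.2 give (7.5). □

**Lemma 7.5** *For large $n$, $\|Z_t\|\le CK^2$. With $Z_t^*=g_t/w_t$, the sequences $(w_t+\varepsilon_t^2)\|Z_t-Z_t^*\|^2$ and $Z_tZ_t'e_t-B$ are negligible.*

**Proof.** At active times, $\|\bar g_t\|\le CK$ and $K^{-1}\le U_t\le CL\le1/\beta$ for large $n$. The bound $\|z(c)\|\le CK^2$ follows from (2.1) by induction.

*Step 1: replacement.* Let $H_t$ be predictable, bounded by $CK^4$, and zero at inactive times. We show that
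$$H_t(\bar\lambda_t-\lambda_t),\quad H_t(\bar g_t-g_t),\quad H_t(e_t-\sigma_t^2),\quad H_t(\varepsilon_t^2-\sigma_t^2)\quad\text{are negligible.}\tag{7.8}$$
Lemma 7.4 and (7.4) give $|\bar\lambda_t-\lambda_t|+\|\bar g_t-g_t\|\le\Xi t^{-1/3}G_t$. Also $|e_t-\varepsilon_t^2\wedge L|\le2\sqrt L\,|\bar\lambda_t-\lambda_t|$. By Lemma 7.1(c), these differences contribute $O_P(K^4v_n^{1/16-1/3})$.

The sequence $H_t\{\varepsilon_t^2\wedge L-\mathbb E_{t-1}(\varepsilon_t^2\wedge L)\}$ is negligible by Lemma 7.1(d).

Finally, we may take $\kappa\ge p$ in (M), so that $\Lambda_t^{-\kappa}|\varepsilon_t|^p$ is integrable. At active times $\Lambda_t\le\Xi K$, and therefore
$$(\varepsilon_t^2-L)_++\mathbb E_{t-1}(\varepsilon_t^2-L)_+\le\Xi K^\kappa L^{1-p/2}\Lambda_t^{-\kappa}\big(|\varepsilon_t|^p+\mathbb E_{t-1}|\varepsilon_t|^p\big).$$
Since $K^{4+\kappa}L^{1-p/2}\to0$, Lemma 7.1(b) completes the proof of (7.8).

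*Step 2: regret on every segment.* Fix integers $r,M$ and a finitely supported $\zeta:\mathbb N_0^r\to\mathbb R^d$. Put
$$\zeta_t=\zeta(Y_{t-1},\dots,Y_{t-r})\mathbf 1\{\Lambda_t\le M\},$$
and let $\widehat\zeta_t$ be its version with unobserved values set to $0$. For large $n$, $\widehat\zeta_t$ is a function $\widehat\zeta(c_t)$ of the cell and vanishes at inactive times.

Let $D_t=Z_t-\widehat\zeta_t$, and let $\Phi_t=\sum_c\|z(c)-\widehat\zeta(c)\|^2$ be evaluated just before step $t$. The sum runs over the at most $K(K+1)^K$ cells that can be active, so $\Phi_t\le v_n^{o(1)}$. At active times,
$$\Phi_{t+1}-\Phi_t=-2\beta D_t'(U_tZ_t-\bar g_t)+\beta^2\|U_tZ_t-\bar g_t\|^2 .$$
At other times $D_t=0$ and $\Phi_{t+1}=\Phi_t$. Summing over $T\in\mathcal T_n$ gives
$$\langle D_t'(U_tZ_t-\bar g_t)\rangle_T\le\frac{v_n^{o(1)}}{\beta v_n}+C\beta L^2K^4=o(1).$$
The term $K^{-1}$ in $U_t$ contributes $K^{-1}D_t'Z_t\ge-\|\zeta\|_\infty^2/(4K)$. By (7.8), it follows that $\langle w_tD_t'(Z_t-Z_t^*)\rangle_T\le o_P(1)$. Since
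$$2D_t'(Z_t-Z_t^*)\ge\|Z_t-Z_t^*\|^2-\|\widehat\zeta_t-Z_t^*\|^2,$$
we obtain
$$\mathsf M_n(w_t\|Z_t-Z_t^*\|^2)\le\mathsf M_n(w_t\|\widehat\zeta_t-Z_t^*\|^2)+o_P(1).\tag{7.9}$$

*Step 3: choice of $\zeta$.* For $\delta>0$, (7.4) shows that a.s., for all but finitely many $t\ge1$,
$$w_t\|\widehat\zeta_t-Z_t^*\|^2\le2w_t\|\zeta_t-Z_t^*\|^2+2\|\zeta\|_\infty^2w_t\mathbf 1\{M<\Lambda_t\le M+\delta\}.$$
By (F$_\eta$), $Z_0^*\in L^2(w_0\,dP)$. By (M), each measure $w_0\mathbf 1\{\Lambda_0\le M\}dP$ on $\mathcal F_{-1}$ is finite, so finitely supported functions of finitely many lags are dense in its $L^2$ space. Choosing $M$, then $\zeta$, then $\delta$, we make the mean of the stationary right side arbitrarily small. The exceptional times contribute at most $\Xi/v_n$. By (7.9) and Lemma 7.1(b), $w_t\|Z_t-Z_t^*\|^2$ is negligible.

*Step 4: observed squares.* Let $Z_t^\circ=Z_t^*\mathbf 1\{\Lambda_t\le K,\ \|Z_t^*\|\le K\}$. By Lemma 7.1(b), $(w_t+\varepsilon_t^2)\|Z_t^*-Z_t^\circ\|^2$ is negligible. Hence so is $\sigma_t^2\|Z_t-Z_t^\circ\|^2$. By (7.8) with $H_t=\|Z_t-Z_t^\circ\|^2$, we may replace $\sigma_t^2$ by $\varepsilon_t^2$ here. This proves the first negligibility claim.

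For the second, replace $e_t$ by $\sigma_t^2$ using (7.8). Then replace $Z_t$ by $Z_t^*$ using the Cauchy–Schwarz inequality, and apply Lemma 7.1(a). □

#### 7.2.1 Proof of Theorem 4.1

By Lemma 7.4 and (7.4), $\widetilde A(T)=\langle Z_tg_t'\rangle_T+O_P(K^2|T|^{-1/3})$. Moreover,
$$\|\langle(Z_t-Z_t^*)g_t'\rangle_T\|^2\le\langle w_t\|Z_t-Z_t^*\|^2\rangle_T\,\langle\|g_t\|^2/w_t\rangle_T=o_P(1).$$
Thus $\widetilde A(T)=A+o_P(1)$, and Lemma 7.5 gives $\widetilde\Sigma\to\Sigma_\eta$.

Expand $\widehat\lambda_t(\theta^*)$ around $\bar\theta=\bar\theta(T)$:
$$Y_t-\widehat\lambda_t(\bar\theta)=\varepsilon_t+\{\lambda_t-\widehat\lambda_t(\theta^*)\}+\partial\widehat\lambda_t(\bar\theta)'(\theta^*-\bar\theta)+O(G_t\|\bar\theta-\theta^*\|^2).$$
By (7.4) and Lemmas 7.1 and 7.4, the right side of (2.2) equals
$$\theta^*+\widetilde A(T)^{-1}\langle Z_t\varepsilon_t\rangle_T+O_P(K^2|T|^{-\varrho}).$$
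The remainder is $o_P(|T|^{-1/2})$. Lemmas 7.2 and 7.5 give $\langle Z_t\varepsilon_t\rangle_T=O_P(|T|^{-1/3})$. So w.h.p. the second term of (2.2) is kept for every $T\in\mathcal T_n$.

The same two lemmas give
$$\sum_T(Z_t-Z_t^*)\varepsilon_t=o_P(b_n(|T|)),\qquad\sum_TZ_t^*\varepsilon_t=O_P(b_n(|T|)).$$
Hence $\widetilde\theta$ satisfies (7.5) with $a_t=A^{-1}Z_t^*$ and $\Omega=\Sigma_\eta$. Lemma 7.3 concludes. ∎

#### 7.2.2 Proof of Theorem 4.2

For large $n$, the matrix $\widetilde\Sigma$ uses only the first regime, so it has a positive definite limit. On $T^2$, the quantities $\widehat\lambda_t$ and $\widehat\Lambda_t$ differ from their stationary versions for the second process by at most $O_P(1)(t-t^*)^{-1/3}$. The consistency argument of Lemma 7.4 therefore applies on both segments.

Since $\|\widetilde\theta(T)-\bar\theta(T)\|\le|T|^{-1/4}$, the difference $\widetilde\theta(T^1)-\widetilde\theta(T^2)$ has a non-zero limit. The term $k=t^*$ gives $\widetilde C_n\ge cn$ w.h.p. ∎

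#### 7.2.3 Proof of Theorem 4.3

The two limiting powers follow from Lemma 7.3, whose hypothesis (7.5) was verified above for both estimators. By the Cameron–Martin formula, the shifted limits have no atom at $c_\alpha$, and $x\mapsto\pi(x^2)$ is real analytic. By Anderson's inequality this function is non-decreasing on $[0,\infty)$. It runs from $\alpha$ to $1$, so it is strictly increasing.

Let $a=A^{-1}g_0/w_0$, $b=J^{-1}g_0/\lambda_0$ and $\Delta=b-a$. Since $\mathbb E[g_0\Delta']=0$, the cross terms vanish in
$$\mathbb E[w_0bb']=\mathbb E[w_0aa']+\mathbb E[w_0\Delta\Delta'],\qquad\mathbb E[\lambda_0aa']=\mathbb E[\lambda_0bb']+\mathbb E[\lambda_0\Delta\Delta'].$$
The second identity is needed only for $\eta>0$, and then all its terms are finite. As $\sigma_0^2=w_0-\eta\lambda_0$,
$$\Sigma^{-1}-\Sigma_\eta^{-1}=\mathbb E[\sigma_0^2(bb'-aa')]=\mathbb E[(w_0+\eta\lambda_0)\Delta\Delta'].$$
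This matrix is positive semi-definite, and hence so is $\Sigma_\eta-\Sigma$. It vanishes only if $JA^{-1}g_0=(\eta+\sigma_0^2/\lambda_0)g_0$ a.s. The matrix $JA^{-1}$ has at most $d$ eigenvalues, which gives the last claim. ∎

#### 7.2.4 Proof of Theorem 4.4

*Existence.* Square integrability and stationarity give $\max_{1\le t\le n}\dot\lambda_t\mu_t/\sigma_t=o_P(\sqrt n)$. Choose $r_n\to\infty$, $r_n\ge2$, so slowly that this remains true after multiplication by $r_n$.

Let $u_t=\varepsilon_t/\sigma_t$, and let $\bar u_t$ be $u_t$ clipped to $[-r_n\mu_t,r_n\mu_t]$. Then $1-1/r_n\le\mathbb E_{t-1}[\bar u_tu_t]\le1$. For $t\in T^j$ put
$$x_t=\frac{\lambda_t(\theta^*+h_j/\sqrt n)-\lambda_t}{\sigma_t}\cdot\frac{\bar u_t-\mathbb E_{t-1}\bar u_t}{\mathbb E_{t-1}[\bar u_tu_t]} .$$
It has the predictable bound $|x_t|\le Cr_n\dot\lambda_t\mu_t/(\sigma_t\sqrt n)$.

Let $Q_n=P$ on $\mathcal F_0$. On pasts where this bound is defined and at most $1/2$, multiply the conditional probabilities of $Y_t$ by $1+x_t$. On all other pasts, including the $P$-null set where the conditional mean identity fails, use the Poisson law with mean $\lambda_t(\theta^*+h_j/\sqrt n)$. Both choices have exactly the required mean.

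Under $P$, w.h.p. the likelihood ratio is $\prod_t(1+x_t)$. For each $j$, $\sqrt n\,x_t\to h_j'g_t\varepsilon_t/\sigma_t^2$ in $L^2$, by dominated convergence with the bound $C\dot\lambda_t(1+|u_t|)/\sigma_t$. This convergence is uniform in $t$ by stationarity. A second-order expansion of the logarithm, with orthogonality of martingale differences and the ergodic theorem, gives (4.2).

*Admissibility.* Let $X_n$ be as in Lemma 7.3. Along a subsequence, $(\varphi_n,X_n,\widetilde C_n)$ converges under $P$ to some $(\varphi,W_d,C_\infty)$. Restricting the maximum to compact subintervals shows that $C_\infty\ge\sup\|W_d\|^2/q^2$. The two sides have the same law, so they are equal a.s.

For a unit vector $u$, $x>0$ and $\tau^*\in(0,1)$, take the least favourable change with
$$h_1=x(1-\tau^*)\Sigma_0^{-1/2}u,\qquad h_2=-x\tau^*\Sigma_0^{-1/2}u.$$
Its log-likelihood ratio is $xu'X_n(\tau^*)-x^2\tau^*(1-\tau^*)/2+o_P(1)$. Le Cam's third lemma and the hypothesis on the powers give
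$$\mathbb E\big[(1-\varphi)e^{xu'W_d(\tau^*)}\big]\le\mathbb E\big[\mathbf 1\{C_\infty\le c_\alpha\}e^{xu'W_d(\tau^*)}\big]\le e^{x\sqrt{c_\alpha}\,q(\tau^*)} .$$
Letting $x\to\infty$ shows that $\varphi=1$ a.s. on $\{u'W_d(\tau^*)>\sqrt{c_\alpha}\,q(\tau^*)\}$. A countable dense set of pairs $(u,\tau^*)$ then gives $\varphi\ge\mathbf 1\{C_\infty>c_\alpha\}$ a.s.

Since $\mathbb E\varphi\le\alpha=\mathbb P(C_\infty>c_\alpha)$, equality holds a.s. So every subsequential limit of $\varphi_n-\widetilde\varphi_n$ is zero. ∎

## References

Ahmad, A. and Francq, C. (2016). Poisson QMLE of count time series models. *J. Time Ser. Anal.* 37.

Aknouche, A. and Francq, C. (2021). Count and duration time series with equal conditional stochastic and mean orders. *Econometric Theory* 37.

Aknouche, A. and Francq, C. (2023). Two-stage weighted least squares estimator of the conditional mean of observation-driven time series models. *J. Econometrics* 237.

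Andrews, D. W. K. and Ploberger, W. (1995). Admissibility of the likelihood ratio test when a nuisance parameter is present only under the alternative. *Ann. Statist.* 23.

Armillotta, M. and Gorgi, P. (2024). Pseudo-variance quasi-maximum likelihood estimation of semi-parametric time series models. *J. Econometrics* 246.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18.

Csörgő, M., Csörgő, S., Horváth, L. and Mason, D. M. (1986). Weighted empirical and quantile processes. *Ann. Probab.* 14.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Diop, M. L. and Kengne, W. (2020). Poisson QMLE for change-point detection in general integer-valued time series models. arXiv:2007.13858.

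Diop, M. L. and Kengne, W. (2021). A general procedure for change-point detection in multivariate time series. arXiv:2104.13789.

Doukhan, P. and Kengne, W. (2015). Inference and testing for structural change in general Poisson autoregressive models. *Electron. J. Stat.* 9.

Francq, C., Trapani, L. and Zakoïan, J.-M. (2025). Inference on breaks in weak location time series models with quasi-Fisher scores. MPRA Paper 123741.

Franke, J., Kirch, C. and Tadjuidje Kamgaing, J. (2012). Changepoints in times series of counts. *J. Time Ser. Anal.* 33.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.

Godambe, V. P. (1985). The foundations of finite sample estimation in stochastic processes. *Biometrika* 72.

Györfi, L. and Lugosi, G. (2002). Strategies for sequential prediction of stationary time series. In *Modeling Uncertainty*, Kluwer.

Ling, S. (2007). Self-weighted and local quasi-maximum likelihood estimators for ARMA-GARCH/IGARCH models. *J. Econometrics* 140.

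Ryabko, D. (2010). Discrimination between B-processes is impossible. *J. Theoret. Probab.* 23.

Stein, C. (1956). The admissibility of Hotelling's $T^2$-test. *Ann. Math. Statist.* 27.

Wefelmeyer, W. (1997). Adaptive estimators for parameters of the autoregression function of a Markov chain. *J. Statist. Plann. Inference* 58.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proc. ICML*.
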